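# Dimension-Free Local Convergence Rates of Sparse Broyden Methods: Paths, Borders and Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the sparse direct Broyden method and Schubert's method converge R-superlinearly at a rate that does not depend on the number of unknowns. The setting is local: steps are full, the inverse Jacobian at the root is bounded, the Jacobian is Lipschitz continuous row by row, and the initial errors are small in each component and each row. For a family of sparsity patterns that has bounded row lengths, or is closed under deleting off-diagonal entries, such a rate exists if and only if the directed paths in the patterns have bounded length. We also determine the rate for patterns built from blocks of bounded size with $h$ nested borders of bounded width. When blocks of size 13 are allowed, the worst relative error after $k$ steps is $\Theta(1)^k(\log^{(h)}k)^{-k/2}$, where $\log^{(h)}$ is the $h$-fold logarithm. The analysis also gives mesh-independent rates for stable discretizations of two-point boundary value problems.

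**Keywords:** sparse nonlinear equations; direct tangent condition; Schubert's method; superlinear convergence; bordered block matrices; tree-depth

**MSC:** 65H10; 90C53; 65F50

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with a sparse Jacobian. We study the solution of
$$F(x)=0$$
by the quasi-Newton iteration
$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1}$$
Let $J_i$ be the set of positions allowed to be nonzero in row $i$ of the Jacobian, and let $s(i)$ be $s$ with its entries outside $J_i$ set to zero. The sparse Broyden updates are
$$B_{k+1}=B_k+\sum_{i=1}^n\big(s(i)_k^Ts(i)_k\big)^+\,e_i^T(y_k-B_ks_k)\,e_i\,s(i)_k^T, \tag{2}$$
where $\alpha^+=1/\alpha$ for $\alpha\ne0$ and $0^+=0$. The choice $y_k=F'(x_{k+1})s_k$ gives the sparse direct Broyden method of Cao and Han [1]. The choice $y_k=F(x_{k+1})-F(x_k)$ gives Schubert's method [2,3].

For each fixed $n$, both methods are locally superlinearly convergent [1,4,5], as are the related partitioned methods [6]. These theorems do not say when fast convergence begins, which is what matters for large systems. In the experiments of [1], the iteration counts on most problems hardly change between $n=10$ and $n=50{,}000$.

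The known explicit rates do not explain this. For the dense Broyden method they have the form $(C/\sqrt k)^k$, where $C$ involves the Frobenius norm of the initial matrix error [7,8]. If every row has an error of size $\eta$, that norm is of order $\eta\sqrt n$, and such a bound says nothing until $k$ is of order $\eta^2n$. Correspondingly, in Hilbert space the dense method is superlinear for compact initial errors and need not be otherwise [7,9]. Hart and Soul [10] and Kelley and Sachs [11,12] developed pointwise updates for differential equations and control problems, and [12] proves superlinear convergence in function space in a weakened sense. We know of no explicit superlinear rate for (2) that is uniform in $n$ under row-wise hypotheses.

This paper obtains such rates and shows that they are governed by the directed graph of the pattern. Put
$$\ell_0(k)=k,\qquad \ell_{h+1}(k)=\max\{1,\ln\ell_h(k)\}.$$
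Under the local Assumption 1 below, in which $\eta$ bounds the initial error of each row, both methods have the following properties.

(a) Consider a family of patterns that has bounded row lengths or is closed under deleting off-diagonal entries. Convergence is R-superlinear uniformly over the family exactly when its directed paths have bounded length (Theorem 3).

(b) For patterns of depth $h$ and width $b$, a class containing the block diagonal forms with $h$ nested borders, the relative error after $k$ steps is at most $(C\eta/\sqrt{\ell_h(k)})^k$. Here $C$ depends only on $h$ and $b$ (Theorem 1). For arrowhead Jacobians of any size, the bound is $(C\eta/\sqrt{\ln k})^k$ for $k\ge3$.

(c) For every $h$ and every $b\ge13$, the bound in (b) is sharp over that class, apart from the value of $C$ (Theorem 4). Each level of borders therefore costs exactly one logarithm.

Section 2 bounds the error by a product of nonnegative matrices. Section 3 estimates this product and treats boundary value problems. Section 4 constructs the worst-case problems, and Section 5 concludes.

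## 2. The Sparse Update and Local Convergence

Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\mathbf 1$ is the vector of ones. Inequalities between vectors or matrices are entrywise.

A *pattern* is a list $J=(J_1,\dots,J_n)$ with $i\in J_i\subset[n]$. For a nonsingular Jacobian, $i\in J_i$ can be arranged by reordering the equations, which does not affect the iterates. The digraph of $J$ has an arc $i\to j$ for each $j\in J_i\setminus\{i\}$. Paths are directed and have no repeated vertex. Let $\mathcal V$ be the space of matrices whose row $i$ is supported in $J_i$ for every $i$.

With $p_i=|J_i|$, define
$$|s|_i=p_i^{-1/2}\|s(i)\|_2,\qquad \|E\|_i=p_i^{1/2}\|E^Te_i\|_2,\qquad \|E\|_J=\max_i\|E\|_i .$$
For $E\in\mathcal V$ we have
$$|e_i^TEs|\le\|E\|_i\,|s|_i,\qquad |s|_i\le\|s\|,\qquad \|E\|\le\|E\|_J\le\max_i\sqrt{p_i}\;\|E\|.$$
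Thus $\|\cdot\|_J$ is equivalent to $\|\cdot\|$ when the rows are short. A long row with entries $O(1/p_i)$, such as an average, has norm $O(1)$.

**Assumption 1.** *Let $0<\eta\le1/10$. There are $\kappa,r>0$ and a root $x^*$ such that the following hold on $\Omega=\{x:\|x-x^*\|\le r\}$.*

1. *$F$ is continuously differentiable, $F'(x)\in\mathcal V$, and $A=F'(x^*)$ satisfies $\|A^{-1}\|\le\kappa$.*
2. *$\kappa\|F'(x)-F'(x')\|_J\le\eta\|x-x'\|/r$.*
3. *$x_0\in\Omega\setminus\{x^*\}$, $B_0\in\mathcal V$ and $\kappa\|B_0-A\|_J\le\eta$.*

If $F'$ has Lipschitz constant $L$ in these norms, condition 2 holds once $r\le\eta/(\kappa L)$. The choice $B_0=F'(x_0)$ then satisfies condition 3. No bound on $\|A\|$ is required.

Fix $\eta$ and one of the two methods. For a family $\mathcal J$ of patterns of arbitrary sizes, let
$$\omega_k(\mathcal J)=\sup\frac{\|x_k-x^*\|}{\|x_0-x^*\|},$$
where the supremum is over all $J\in\mathcal J$ and all $(F,x_0,B_0)$ satisfying Assumption 1. Convergence is *uniformly superlinear* on $\mathcal J$ if $\omega_k(\mathcal J)^{1/k}\to0$.

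In Lemmas 1, 2 and 4 we take $x^*=0$ and $\kappa=r=1$. This is achieved by replacing $F(x)$ with $(\kappa/r)F(x^*+rx)$ and $B_k$ with $\kappa B_k$. Put
$$E_k=B_k-A,\qquad \delta_{k,i}=|e_i^TE_ks_k|\,(|s_k|_i)^+ .$$
The first lemma is the row-wise bounded deterioration estimate of [1,5]. We do not sum it over the rows.

**Lemma 1.** *Under Assumption 1, every $B_k$ is nonsingular and $\|x_{k+1}\|\le\frac12\|x_k\|$. For every $i$ and $k$,*
$$\|E_k\|_i^2+\sum_{t<k}\delta_{t,i}^2\le2\eta^2. \tag{3}$$

**Proof.** Suppose that $\|x_k\|\le2^{-k}$ and that (3) holds at $k$. The remainder $N_k=F(x_k)-Ax_k$ satisfies
$$|e_i^TN_k|\le\tfrac12\eta\|x_k\|\,|x_k|_i\le\eta2^{-k-1}|x_k|_i. \tag{4}$$
We have $\|B_k^{-1}\|\le(1-\sqrt2\eta)^{-1}$ and $B_kx_{k+1}=E_kx_k-N_k$. Hence $\|x_{k+1}\|\le\frac12\|x_k\|$.

For both methods, $y_k=(A+H_k)s_k$ with $H_k\in\mathcal V$ and $\|H_k\|_J\le\frac34\eta2^{-k}$. Let $\Pi$ be the orthogonal projector onto the span of $s(i)_k$. By (2),
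$$e_i^TE_{k+1}=e_i^TE_k(I-\Pi)+e_i^TH_k\Pi .$$
The two terms are orthogonal, so $\|E_{k+1}\|_i^2\le\|E_k\|_i^2-\delta_{k,i}^2+\|H_k\|_i^2$. Summing these inequalities and using $\sum_t\|H_t\|_i^2\le\frac34\eta^2$ gives (3) at $k+1$. □

By (3), each row is inaccurate along the step only rarely. However, different rows may be inaccurate at different times. The following quantity measures how much error can be passed from one such row to the next.

For a nonnegative square matrix $Q$, let $V_0(Q)=1$ and
$$V_k(Q)=\max\Big\{\|QD_k\,QD_{k-1}\cdots QD_1\|:\ D_t\ge0\text{ diagonal},\ \sum_tD_t\le I\Big\}.$$
Its generating function is $\Phi_Q(z)=\sum_{k\ge0}V_k(Q)z^k$.

Let $W_{ij}=1/p_i$ for $j\in J_i$, and $W_{ij}=0$ otherwise. Define
$$G_{ij}=\frac{|(A^{-1})_{ij}|}{\kappa},\qquad R=WG,\qquad P=\sum_{m\ge1}2^{-m}R^m .$$
The matrices $W,G,R,P$ are nonnegative, with row sums at most one. We write $\exp_h$ for the $h$-fold exponential.

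**Lemma 2.** *Under Assumption 1, for $k\ge1$,*
$$\|x_k\|\le(4\eta)^k\,V_{k-1}(P)^{1/2}\,\|x_0\|. \tag{5}$$
*If, for some $\Gamma>1$, we have $z\Phi_P(z)\le\exp_{h+1}(\Gamma z)$ for all $z\ge1$, then*
$$\|x_k\|\le\Big(4\eta\sqrt{e\Gamma/\ell_h(k)}\Big)^k\|x_0\|. \tag{6}$$

**Proof.** From $Ax_{k+1}=-N_k-E_ks_k$ and (4),
$$|e_i^TAx_{k+1}|\le(\delta_{k,i}+\eta2^{-k-1})|x_k|_i+\delta_{k,i}|x_{k+1}|_i .$$
Let $D_k$ be diagonal with entries $(\delta_{k,i}+\eta2^{-k-1})^2/(4\eta^2)$. Since $\sqrt2+1/\sqrt3<2$, Minkowski's inequality and (3) give $\sum_kD_k\le I$.

Let $x_k^2$ be the entrywise square of $x_k$, and put $q_k=Wx_k^2$. The entries of $q_k$ are $|x_k|_i^2$. By the Cauchy–Schwarz inequality,
$$x_{k+1}^2\le G(Ax_{k+1})^2\le8\eta^2GD_kq_k+4\eta^2Gq_{k+1}. \tag{7}$$
As $4\eta^2\le\frac12$, this implies $\|x_{k+1}\|^2\le16\eta^2\|q_k\|$. Multiplying (7) by $W$ gives $(I-\frac12R)q_{k+1}\le8\eta^2RD_kq_k$. The inverse of $I-\frac12R$ is nonnegative, so
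$$q_{k+1}\le16\eta^2PD_kq_k .$$
Iterating this inequality proves (5).

If $\ell_h(k)<\Gamma$, then (6) follows from $V_{k-1}(P)\le1$. Otherwise $\ell_h(k)>1$ is the true $h$-fold logarithm of $k$. Taking $z=\ell_h(k)/\Gamma$, we obtain
$$z^kV_{k-1}(P)\le z\Phi_P(z)\le e^k,$$
and (6) follows. □

**Remark 1.** Under Assumption 1, the same estimates give $\|F(x_{k+1})\|\le0.3\|F(x_k)\|$ and $\|s_k\|^2\le2\kappa r\|F(x_k)\|$. Hence Algorithm 1 of [1], with the maximum norm in its tests, accepts every unit step if its parameters satisfy $\rho\ge0.3+2\sigma_1\kappa r$.

## 3. Depth and Dimension-Free Convergence

**Definition 1.** Fix a pattern $J$ and an integer $b\ge1$.

- A *cell of level* $0$ is a set of indices $i$ whose supports $J_i$ take at most $b$ distinct values.
- A *stack of level* $h$ is a possibly empty disjoint union of cells of level $h$. Each cell has a *layer* in $\{1,\dots,b\}$, and every arc between two different cells goes to a strictly lower layer.
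- A *cell of level* $h+1$ is a set that becomes a stack of level $h$ after at most $b$ indices are removed. These indices form its *border*.

The pattern has *depth $h$ and width $b$*, written $J\in\mathcal T(h,b)$, if $[n]$ is a stack of level $h$.

The number of cells in a layer is not restricted. Block diagonal patterns have depth $0$ if each block is full or has size at most $b$. Adding at most $b$ arbitrary rows and columns gives depth $1$, so arrowhead patterns lie in $\mathcal T(1,1)$. Using such matrices as diagonal blocks and adding another border gives depth $2$, and so on. The layers also permit block triangular coupling.

For power series, $\preceq$ denotes coefficientwise inequality. The next lemma shows that a rank-one coupling costs one exponential in the generating function.

**Lemma 3.** *All matrices and vectors in this lemma are nonnegative.*

*(i) If $M\le Q+\mathbf 1\nu^T$, $\sum_j\nu_j\le\mu$ and $\Phi_Q\preceq\Psi$, then $\Phi_M\preceq\Psi\exp(\mu z\Psi)$.*

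*(ii) Let $Q=Q_0+Q_1$, where $Q_0$ is block diagonal and each of its blocks has generating function $\preceq\Theta$. Suppose that the blocks have layers in $\{1,\dots,b\}$, that $(Q_1)_{ij}\neq0$ only if $j$ is in a lower layer than $i$, and that $\|Q_1\|\le1$. Then $\Phi_Q\preceq\sum_{N=0}^{b-1}z^N\Theta^{N+1}$.*

**Proof.** (i) Expand the product of the $k$ factors $QD_t+\mathbf 1\nu^TD_t$. Consider a term in which the second summand is chosen at $N$ times. The norms of these $N$ factors are the numbers $\nu^TD_t\mathbf 1$, whose sum is at most $\mu$. Their product is therefore at most $(\mu/N)^N\le\mu^N/N!$.

The other factors form $N+1$ runs, of lengths $m_0,\dots,m_N\ge0$ with sum $k-N$. A run of length $m$ has norm at most $V_m(Q)$. Summing over all terms bounds $V_k(M)$ by the coefficient of $z^k$ in $\sum_N(\mu z)^N\Psi^{N+1}/N!$.

(ii) Expand in the same way. Each factor $Q_1D_t$ has norm at most one, and a term with $b$ or more such factors vanishes. Also $\Phi_{Q_0}\preceq\Theta$, because the norm of a block diagonal matrix is the largest norm of a block. □

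To apply Lemma 3 we must transfer the structure of $J$ to $P$. This needs an argument, since $A^{-1}$ is usually dense and the diagonal blocks of $A$ may be singular. For $U\subset[n]$ and $M\ge0$, put
$$\partial U=\Big(\bigcup_{i\in U}J_i\Big)\setminus U,\qquad c_U(M)=\sum_{j\notin U}\max_{i\in U}M_{ij},$$
where an empty maximum is zero.

**Lemma 4.** *For every $U\subset[n]$, we have $c_U(P)\le4|\partial U|$.*

**Proof.** Clearly $c_U(W)\le|\partial U|$.

The block $A^{-1}[U,U^c]$ has rank at most $|\partial U|$. This is a case of the nullity theorem [13]. Indeed, if $x$ vanishes on $U\cup\partial U$, then $Ax$ vanishes on $U$. These vectors $Ax$ form a subspace of dimension $|U^c|-|\partial U|$ in the kernel of the block.

Among the rows of the block, choose a basis of the row space that has maximal volume. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Each chosen row has $1$-norm at most one. Hence $c_U(G)\le|\partial U|$.

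For nonnegative $M,M'$, split $\sum_lM_{il}M'_{lj}$ according to whether $l\in U$. This gives
$$c_U(MM')\le\|M\|\,c_U(M')+c_U(M)\,\|M'\| .$$
Thus $c_U(R^m)\le2m|\partial U|$, and the result follows from $\sum_mm2^{-m}=2$. □

**Theorem 1.** *Let Assumption 1 hold with $J\in\mathcal T(h,b)$. For both methods and all $k\ge1$,*
$$\|x_k-x^*\|\le\left(\frac{38\sqrt{(h+1)b^3}\;\eta}{\sqrt{\ell_h(k)}}\right)^k\|x_0-x^*\| .$$

**Proof.** Fix a decomposition as in Definition 1. For a stack $\Sigma$, let $\Sigma_{<\lambda}$ be the union of its layers below $\lambda$. We write $P_\Sigma$ for the principal submatrix of $P$ on $\Sigma$.

*Step 1: boundaries.* We claim that for each stack $\Sigma$ of level $l$ in the decomposition there are sets $O,Z$, both disjoint from $\Sigma$, with
$$|Z|\le(h-l)b,\qquad \partial O\subset Z,\qquad \partial\Sigma\subset O\cup Z .$$
For $\Sigma=[n]$, take both sets empty. Suppose that the claim holds for $\Sigma$, and let $\Lambda$ be a cell in layer $\lambda$ with border $S$. Then the sets $O\cup\Sigma_{<\lambda}$ and $Z\cup S$ serve for the stack $\Lambda\setminus S$. This proves the claim.

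*Step 2: stacks.* Let $Q_\Sigma$ retain the entries $(i,j)$ of $P_\Sigma$ for which $j$ is in the same cell as $i$ or in a lower layer. We bound the remaining entries by a single vector.

For each $\lambda$, form a random set $U_\lambda$ from $O\cup\Sigma_{<\lambda}$ by adding each cell of layer $\lambda$ independently with probability $\frac12$. Then $\partial U_\lambda\subset Z$. For $j\in\Sigma$, define
$$\nu_j=4\sum_{\lambda=1}^b\mathbb E\Big[1_{\{j\notin U_\lambda\}}\max_{i\in U_\lambda}P_{ij}\Big].$$
Suppose that $(i,j)$ is not retained and $i$ is in layer $\lambda$. Then the event $\{i\in U_\lambda,\ j\notin U_\lambda\}$ has probability at least $\frac14$, so $P_{ij}\le\nu_j$. Together with Lemma 4, this gives
$$P_\Sigma\le Q_\Sigma+\mathbf 1\nu^T,\qquad \sum_j\nu_j\le16b|Z|\le16hb^2. \tag{8}$$
For $\Sigma=[n]$ we have $Z=\emptyset$, and therefore $P=Q_{[n]}$.

*Step 3: cells.* Put $\mu=16hb^2+2b$. Let $\Lambda$ be a cell of positive level with border $S$. Extend $Q_{\Lambda\setminus S}$ and the vector $\nu$ of (8) by zeros to $\Lambda$. Add to $\nu$ the indicator vector of $S$ and the rows of $P_\Lambda$ indexed by $S$. The resulting vector $\tilde\nu$ satisfies
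$$P_\Lambda\le Q_{\Lambda\setminus S}+\mathbf 1\tilde\nu^T,\qquad\sum_j\tilde\nu_j\le\mu .$$

Now let $\Lambda$ have level $0$. Indices with the same support have the same row in $W$, and hence in $P$. So $P_\Lambda\le\mathbf 1\tilde\nu^T$, where $\tilde\nu$ is the sum of at most $b$ distinct rows. Again $\sum_j\tilde\nu_j\le\mu$.

*Step 4: generating functions.* Define entire functions by
$$\Psi_{-1}=1,\qquad\Theta_l=\Psi_{l-1}\exp(\mu z\Psi_{l-1}),\qquad\Psi_l=\sum_{N=0}^{b-1}z^N\Theta_l^{N+1}.$$
By Lemma 3 and induction on $l$, we have $\Phi_{P_\Lambda}\preceq\Theta_l$ for cells of level $l$, and $\Phi_{Q_\Sigma}\preceq\Psi_l$ for stacks of level $l$. In particular, $\Phi_P\preceq\Psi_h$.

Let $z\ge1$, $\Gamma=2b(\mu+2)$ and $X_l=\Gamma z\Psi_l(z)$. With $y=z\Psi_{l-1}(z)\ge1$,
$$\Psi_l(z)\le b\,y^be^{b\mu y}\le e^{\Gamma y/2}=e^{X_{l-1}/2}.$$
Since $\Gamma z\le X_{l-1}$, it follows that $X_l\le X_{l-1}e^{X_{l-1}/2}\le e^{X_{l-1}}$. Therefore
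$$z\Phi_P(z)\le X_h\le\exp_{h+1}(\Gamma z).$$
Now apply (6), noting that $\Gamma\le32(h+1)b^3$ and $4\sqrt{32e}<38$. □

The structure that we needed in $P$ can also come from the smoothing effect of $A^{-1}$.

**Theorem 2.** *Let Assumption 1 hold with any pattern, and let $\nu\ge0$ satisfy $\sum_j\nu_j\le\mu$.*

*(i) If $R_{ij}\le\nu_j$ for all $i,j$, then $\|x_k-x^*\|\le(C\eta/\sqrt k)^k\|x_0-x^*\|$ with $C=C(\mu)$.*

*(ii) Let $[n]$ be partitioned into blocks of size at most $b$. If $R_{ij}\le\nu_j$ whenever $i$ and $j$ lie in different blocks, then $\|x_k-x^*\|\le(C\eta/\sqrt{\ell_1(k)})^k\|x_0-x^*\|$ with $C=C(\mu,b)$.*

**Proof.** Let $R_0=0$ in (i), and let $R_0$ be the block diagonal part of $R$ in (ii). Then
$$R^m-R_0^m=\sum_{l=0}^{m-1}R_0^l(R-R_0)R^{m-1-l}\le\mathbf 1\sum_{l=0}^{m-1}\nu^TR^{l}.$$
Hence $P\le Q+\mathbf 1\tilde\nu^T$, with $Q=\sum_m2^{-m}R_0^m$ and $\sum_j\tilde\nu_j\le2\mu$.

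In (i), Lemma 3 gives $\Phi_P\preceq e^{2\mu z}$. So (6) holds with $h=0$ and $\Gamma=2\mu+2$.

In (ii), each block of $Q$ is at most $\mathbf 1\mathbf 1^T$, so Lemma 3 gives $\Phi_Q\preceq e^{bz}$. A second application gives $\Phi_P\preceq\exp(bz+2\mu ze^{bz})$. So (6) holds with $h=1$ and $\Gamma=1+2b+2\mu$. □

**Remark 2.** Consider Dirichlet problems on $[0,1]$ with mesh width $\Delta$. For $-u''+g(t,u)=0$ with $g_u\ge0$, the three-point scheme satisfies $0\le(A^{-1})_{ij}\le\Delta/4$. Part (i) then applies with $\kappa=1/4$ and $\mu=1$. Troesch's problem, tested in [1], is of this type.

For a fully nonlinear equation, use three unknowns and three equations at each node:
$$f(t_i,u_i,v_i,w_i)=0,\qquad v_i-(Du)_i=0,\qquad w_i-(D^2u)_i=0 .$$
Here $D$ and $D^2$ are central difference quotients. Suppose that $f$ has a bounded Lipschitz gradient and that $|f_w|$ is bounded away from zero. Suppose also that the linearized difference operator $\mathcal L$ is stable, in the sense that $\|u\|+\|Du\|\le C\Delta\sum_j|(\mathcal Lu)_j|$.

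Eliminating $v$ and $w$ shows that the entries of $A^{-1}$ are $O(\Delta)$. The only exceptions are $O(1)$ entries linking $v_i,w_i$ to the equations of node $i$. Since $v_i,w_i$ occur only in those equations, part (ii) applies with $b=3$. The radius and the superlinear rate are thus mesh independent, although the error in the coefficient of $u''$ is not a compact perturbation.

**Remark 3.** The dense Broyden method has no such rate, even for diagonal linear systems. If $B_0=I$, its error is $\pi(A)(x_0-x^*)$ for a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Take $x_0-x^*=\mathbf 1$, and let the diagonal of $A$ consist of the $k+1$ Chebyshev extreme points of $[1-\eta/2,1+\eta/2]$. The classical Chebyshev bound gives $\|x_k-x^*\|\ge(\eta/4)^k$.

## 4. Worst-Case Problems

In the examples below, some entries allowed by the pattern vanish on $\Omega$. They can be made nonzero elsewhere by adding smooth functions of single variables that vanish on $\Omega$. Thus $J$ may be taken to be the exact pattern of $F$, as in [1].

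**Theorem 3.** *Let $\mathcal J$ be a family of patterns. Suppose that either all its rows have length at most $p$, or it is closed under deleting off-diagonal entries, in which case put $p=2$. For either method, convergence is uniformly superlinear on $\mathcal J$ if and only if the paths of the patterns in $\mathcal J$ have bounded length. More precisely:*

*(i) if no path has more than $L$ vertices, then $\mathcal J\subset\mathcal T(L-1,L)$;*

*(ii) if there are arbitrarily long paths, then $\omega_k(\mathcal J)\ge\big(\eta/(2\sqrt p)\big)^k$ for all $k$.*

**Proof.** By Theorem 1, it suffices to prove (i) and (ii).

(i) Consider the strong components of any induced subgraph. Let the layer of a component be the largest number of components in a chain starting from it. Every chain is traversed by a path, so there are at most $L$ layers. Arcs between components go to lower layers.

We show by induction on $l$ that a strongly connected set $\Lambda$ is a cell of level $l$ if it has a vertex $v$ from which all paths in $\Lambda$ have at most $l+1$ vertices. For $l=0$ we have $\Lambda=\{v\}$. For $l\ge1$, take $\{v\}$ as the border. Each strong component $\Lambda'$ of $\Lambda\setminus\{v\}$ is reached from $v$ by a path in $\Lambda$ that meets $\Lambda'$ only at its last vertex $v'$. Paths in $\Lambda'$ starting from $v'$ therefore have at most $l$ vertices, and $\Lambda'$ is a cell of level $l-1$. Applying this to the strong components of $[n]$ proves (i).

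(ii) Take a pattern with a path $i_k\to\cdots\to i_0$. In the second case, delete all other arcs. Put $a=\eta/(2\sqrt p)$ and
$$F(x)=Ax,\qquad A=I-a\sum_{t=1}^ke_{i_t}e_{i_{t-1}}^T,\qquad B_0=I,\qquad x_0=\sum_{t=0}^ka^te_{i_t}.$$
Assumption 1 holds with $\kappa=2$ and $r=1$. A step along a coordinate vector changes only the corresponding column of $B$. By induction, $F(x_t)=a^te_{i_t}$, $B_te_{i_t}=e_{i_t}$ and $s_t=-a^te_{i_t}$. Hence $\|x_k\|=a^k$, while $\|x_0\|=1$. □

The matrix in (ii) is the familiar shift example from the theory of Krylov methods. For symmetric patterns, bounded path length is equivalent to bounded tree-depth [14].

We next prove that the iterated logarithms of Theorem 1 cannot be avoided. The key fact is that the change in a linear row depends on the direction of $s(i)$ and not on its length. An arbitrarily short step can therefore prepare a row to transmit a signal at the next step. The following lemma shows that a row with four variables can do this $m$ times, with a gain of order $m^{-1/2}$ each time.

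**Lemma 5.** *Let $0<\beta_0\le1/8$, $g=\beta_0/(8\sqrt m)$ and $a=(0,1,0,1)^T$. Let $T\subset\{0,\dots,k\}$ have at most $m$ elements, all congruent modulo $3$. Let $Y_{-2},\dots,Y_k$ be real numbers with*
$$Y_{t-2}=Y_{t-1}\neq0,\qquad Y_t=0\qquad(t\in T).$$
*Put $Z_t=gY_{t-1}$ for $t\in T$, and $Z_t=0$ otherwise. For $0<\theta\le\frac12$ there are $\xi_t,d_t\in\mathbb R^4$, $-2\le t\le k$, with $\|d_t\|_2\le\beta_0$, such that the steps $\Delta_t=\xi_{t+1}-\xi_t$ satisfy*
$$(a+d_t)^T\Delta_t=-a^T\xi_t,\qquad d_{t+1}=d_t-(\Delta_t^T\Delta_t)^+(d_t^T\Delta_t)\Delta_t. \tag{9}$$
*Moreover, $\xi_t\to(Y_t,Z_t,0,0)$ as $\theta\to0$.*

Equations (9) are (1) and (2) for the linear row $a^T\xi$, approximated by $(a+d_t)^T$.

**Proof.** Start from $\xi_{-2}=(Y_{-2},0,0,0)$ and $d_{-2}=(0,0,\beta_0,0)$. Except at the times $t-1$ with $t\in T$, the vector $d$ will have the form $(0,0,\beta)$, where $\beta=(\beta_1,\beta_2)$ satisfies $\|\beta\|_2\le\beta_0$ and $\beta_1\ge\beta_0/2$.

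*Idle steps.* If neither $t+1$ nor $t+2$ is in $T$, take $\Delta_t=(Y_{t+1}-Y_t,\,-a^T\xi_t,\,0,0)$. Then (9) holds with $d_{t+1}=d_t$, and $a^T\xi_{t+1}=0$.

*The two steps before $t\in T$.* We have $a^T\xi_{t-2}=0$, because either $t=0$ or the preceding step was idle. For $0\le\sigma\le1/(2\sqrt m)$, define
$$\zeta=1-\sigma^2+\theta,\qquad w=(0,1)+(1+\zeta)\beta,\qquad \hat u=\frac{(w_2,-w_1)}{\|w\|_2},\qquad\chi=\beta^T\hat u=\frac{\beta_1}{\|w\|_2}.$$
Since $\frac12\le\|w\|_2\le\frac32$, we have $\beta_0/3\le\chi\le\beta_0$. Put
$$q=\zeta\sigma\chi,\qquad \varrho=\sqrt{1-\sigma^2-q^2},\qquad\tau=Y_{t-1}/\varrho,$$
$$v=(-\varrho,q,\sigma\hat u),\qquad v'=(-\varrho,q,0,0),$$
and take $\Delta_{t-2}=\theta\tau v$ and $\Delta_{t-1}=\tau v'$.

The vector $v$ has unit Euclidean length, and $\hat u_2=-(1+\zeta)\chi$. Therefore $d_{t-2}^Tv=\sigma\chi$ and $a^Tv=-\sigma\chi$. So the first step satisfies (9), with
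$$d_{t-1}=d_{t-2}-\sigma\chi v,\qquad a^T\xi_{t-1}=-\theta\tau\sigma\chi .$$
Since $v^Tv'=\|v'\|_2^2=1-\sigma^2$,
$$(a+d_{t-1})^T\Delta_{t-1}=\tau\sigma\chi\big(\zeta-(1-\sigma^2)\big)=\theta\tau\sigma\chi .$$
So the second step also satisfies (9), with
$$d_t=d_{t-1}+\sigma\chi v'=(0,0,\beta-\sigma^2\chi\hat u).$$
The updates are orthogonal projections, so $\|d\|_2$ does not increase. Each pair of steps changes $\beta$ by at most $\beta_0/(4m)$, so the bound on $\beta_1$ persists.

*Choice of $\sigma$.* The explicit recursion for $\xi$ and $\beta$ is defined and continuous also at $\theta=0$. Run it at $\theta=0$, and for each $t\in T$ in turn choose $\sigma$ such that $q/\varrho=g$. This is possible because $q/\varrho$ vanishes at $\sigma=0$ and, at $\sigma=1/(2\sqrt m)$, is at least
$$\frac34\cdot\frac1{2\sqrt m}\cdot\frac{\beta_0}3=g .$$
This run gives $\xi_t=(Y_t,Z_t,0,0)$. Use the same values of $\sigma$ for $\theta>0$. Continuity gives the stated limit. □

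We now connect many such rows. We prescribe the iterates first and then fit a smooth function to them, a common strategy for quasi-Newton counterexamples (see [15] for a recent instance).

**Theorem 4.** *For both methods, all $h\ge0$, $b\ge13$ and $k\ge1$,*
$$\omega_k(\mathcal T(h,b))\ge\left(\frac{\eta}{200(h+1)9^h\sqrt{\ell_h(k)}}\right)^k .$$
*This remains true if the supremum is restricted to $C^\infty$ maps with $\|A\|\le3$ and $\|A^{-1}\|\le7$.*

**Proof.** *Step 1: a tree and a schedule.* Put $m=\lceil\ell_h(k)\rceil+1$, so that $2\le m\le3\ell_h(k)$. Define integers
$$N_0=1,\qquad M_l=mN_l,\qquad N_{l+1}=N_l3^{M_l}.$$
Since $M_{l+1}\ge e^{M_l}$, induction gives $M_l>\ell_{h-l}(k)$ for $l\le h$. Thus $M_h>k$. Also $N_{l+1}\le9^{M_l}$.

Call $\lambda=0,\dots,N_h-1$ the *leaves*. For $0\le l\le h$, divide them into consecutive *groups of level* $l$, each of size $N_l$. Define
$$K(\lambda,\lambda')=\frac1{h+1}\sum_{l=0}^h\frac{1_{\{\lambda,\lambda'\text{ lie in the same group of level }l\}}}{N_l}.$$
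Then $0<K\le1$, and $K_0=K(\lambda,\lambda)$ does not depend on $\lambda$.

Let $\beta_0=\eta/14$ and $g=\beta_0/(8\sqrt m)$. Define $\lambda_t$ and $\rho_t$ for $-2\le t\le k$ by
$$\lambda_t=\max\{0,\lfloor t/m\rfloor\},\qquad\rho_0=1,\qquad\rho_t=gK(\lambda_t,\lambda_{t-1})\rho_{t-1}.$$
We will construct a problem whose error at time $t$ has a component close to $\rho_t$ in leaf $\lambda_t$.

For $1\le t\le k$, let $l(t)\le h$ be the least $l$ such that $M_l$ does not divide $t$. The leaves $\lambda_{t-1}$ and $\lambda_t$ share a group of level $l(t)$, so $K(\lambda_t,\lambda_{t-1})\ge1/((h+1)N_{l(t)})$. A given value $l\ge1$ occurs at most $k/M_{l-1}$ times. Hence
$$\rho_k\ge\Big(\frac g{h+1}\Big)^k\prod_{l=1}^hN_l^{-k/M_{l-1}}\ge\Big(\frac{g}{(h+1)9^h}\Big)^k,\qquad g\ge\frac{\eta}{200\sqrt{\ell_h(k)}}. \tag{10}$$

*Step 2: the equations.* Each leaf $\lambda$ has 13 variables: a clock $c^\lambda$, and $\xi^{\lambda,j}=(y^{\lambda,j},z^{\lambda,j},u^{\lambda,j},v^{\lambda,j})$ for $j\in\mathbb Z/3\mathbb Z$. Each group of level $l\ge1$ has three more variables. We denote them by $w_l^{\lambda,j}$, where $\lambda$ is any leaf of the group, and we put $w_0^{\lambda,j}=z^{\lambda,j}$.

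With $\alpha=\eta/28$, the components of $F$ are the following, each assigned to its first variable:
$$
\begin{aligned}
&z^{\lambda,j}+v^{\lambda,j},&&\text{(11a)}\\
&w_l^{\lambda,j}-N_l^{-1}\textstyle\sum_{\lambda'\text{ in the group}}z^{\lambda',j}\qquad(l\ge1),&&\text{(11b)}\\
&c^\lambda+\alpha(c^\lambda)^2,&&\text{(11c)}\\
&u^{\lambda,j}+\varphi(c^\lambda),\qquad v^{\lambda,j}+\varphi(c^\lambda),&&\text{(11d)}\\
&y^{\lambda,j}-\tfrac1{h+1}\textstyle\sum_{l=0}^h\big(w_l^{\lambda,j-1}+gK_0w_l^{\lambda,j-2}\big)+\varphi(c^\lambda).\qquad&&\text{(11e)}
\end{aligned}
$$
Each row in (11d) and (11e) has its own smooth function $\varphi$, which vanishes near $0$ and is chosen in Step 4. The support of (11a) consists of all four entries of $\xi^{\lambda,j}$. The support of every other row consists of the variables displayed in it.

A leaf is a cell of level $0$. A group of level $l\ge1$, with all the variables of its subgroups, is a cell of level $l$ whose border is its own three variables. Thus $J\in\mathcal T(h,13)$.

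We have $F(0)=0$ and $\|A\|\le3$. If $\|Ax\|\le1$, substitution gives successively $|u|,|v|,|c|\le1$, $|z|\le2$, $|w|\le3$ and $|y|\le7$. So $\|A^{-1}\|\le7$.

*Step 3: the iterates.* For each pair $(\lambda,j)$, let $T=\{t\in\{0,\dots,k\}:\lambda_t=\lambda,\ t\equiv j\}$, with congruences modulo $3$. Put
$$Y_t=K(\lambda,\lambda_t)\rho_t\cdot\begin{cases}1,&t\equiv j-1,\\ gK_0,&t\equiv j-2,\\0,&t\equiv j.\end{cases}$$
Since $m\ge2$, the leaf $\lambda_{t-1}$ equals $\lambda_t$ or $\lambda_{t-2}$. Therefore
$$K(\lambda_t,\lambda_{t-1})K(\lambda_{t-1},\lambda_{t-2})=K_0K(\lambda_t,\lambda_{t-2}).$$
It follows that $Y_{t-2}=Y_{t-1}=\rho_t/g$ for $t\in T$. Lemma 5 now supplies $\xi_t^{\lambda,j}$ and $d_t^{\lambda,j}$, with $Z_t=\rho_t$ for $t\in T$. Define the $w$-variables at each time so that (11b) vanishes.

Fix $c_0\in(0,1]$ and give all clocks the values
$$c_{t+1}=\frac{\alpha c_t\tilde c_t}{1+\alpha(c_t+\tilde c_t)} .$$
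Here $\tilde c_t=c_t$ for the direct method, and $\tilde c_t=c_{\max\{t-1,0\}}$ for Schubert's method. These are the Newton and secant iterates for (11c), and they are positive and strictly decreasing.

This defines $x_0,\dots,x_k$. Let $B_0$ have the rows $(a+d_0^{\lambda,j})^T$ in (11a), the entries $1+2\alpha c_0$ in (11c), and the rows of $A$ elsewhere. Define $B_t$ by (2) along these points. The update treats the rows separately, so (1) holds in the rows (11a)–(11c) for all $t<k$.

As $\theta\to0$, every $x_t$ converges, and
$$\|x_0\|\to1,\qquad\lim\|x_k\|\ge\rho_k . \tag{12}$$
By the definitions of $K$ and $Y_t$, we also have
$$e_i^TAx_t\to0\qquad\text{for every row $i$ in (11d) or (11e) and } 0\le t\le k. \tag{13}$$

*Step 4: the functions $\varphi$.* Choose smooth functions $\psi_0,\dots,\psi_{k-1}$ with disjoint compact supports in $(0,\infty)$, such that $\psi_t=1$ near $c_t$. They do not depend on $\theta$. For a row $i$ in (11d) or (11e), put $\varphi=\sum_tf_t\psi_t$. Row $i$ of (1) then reads
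$$e_i^TAx_{t+1}+f_t+e_i^TE_ts_t=0. \tag{14}$$

For the direct method, $\varphi'(c_t)=0$ implies $e_i^TE_t=0$ for $t<k$. So $f_t=-e_i^TAx_{t+1}$ solves (14), and $f_t\to0$ by (13).

For Schubert's method, $e_i^TE_0=0$ and
$$e_i^TE_t=e_i^TE_{t-1}+\big(f_t-f_{t-1}-e_i^TE_{t-1}s_{t-1}\big)\frac{s(i)_{t-1}^T}{\|s(i)_{t-1}\|_2^2}.$$
The denominator is at least $(c_t-c_{t-1})^2>0$. Thus $f_0=-e_i^TAx_1$, and for $t\ge1$ equation (14) is linear in $f_t$, with coefficient
$$\frac{s(i)_{t-1}^T\big(s(i)_{t-1}+s(i)_t\big)}{\|s(i)_{t-1}\|_2^2}.$$
As $\theta\to0$, the numerator tends to a number independent of $c_0$ plus $(c_t-c_{t-1})(c_{t+1}-c_{t-1})$. The latter term lies in $(0,c_0^2)$. We may therefore fix $c_0$ so small that all these finitely many limits are nonzero. For small $\theta$, equation (14) then determines the $f_t$ successively. By (13) and induction on $t$, both $f_t$ and $e_i^TE_t$ tend to zero.

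*Step 5: Assumption 1.* Take $\kappa=7$ and $r=2$. We have $\|B_0-A\|_J\le\max\{2\beta_0,2\alpha\}=\eta/7$. The gradients of the clock rows have Lipschitz constant $2\alpha=\eta/14$, and all functions $\varphi''$ tend to zero uniformly as $\theta\to0$. So Assumption 1 holds for small $\theta$.

By Lemma 1, the matrices generated by the method are nonsingular. Hence $x_0,\dots,x_k$ are its iterates. Letting $\theta\to0$ in (12) and using (10) completes the proof. □

**Corollary 1.** *Fix $h\ge0$, $b\ge13$ and $\eta$. For either method, the worst-case number of iterations needed to reduce the error by a factor $\varepsilon$, over all problems satisfying Assumption 1 with $J\in\mathcal T(h,b)$, is*
$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ell_{h+2}(1/\varepsilon)}\qquad(\varepsilon\to0).$$

**Proof.** The sequence $\omega_k$ is decreasing by Lemma 1. Theorems 1 and 4 give $\ln(1/\omega_k)=\frac k2\ell_{h+1}(k)+O(k)$. Inverting this relation proves the claim. □

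## 5. Conclusions

For families of patterns with bounded row lengths, or closed under deleting off-diagonal entries, long directed paths are the only obstruction to dimension-free local superlinear convergence of the sparse Broyden updates. For patterns of depth $h$ and fixed width $b\ge13$, the worst relative error is $(\Theta(\eta)/\sqrt{\ell_h(k)})^k$, for both the tangent and the secant condition. Patterns with long paths can still have a dimension-free rate when the inverse Jacobian is smoothing, as in Theorem 2.

All these results are local, and the problems attaining the lower bounds depend on $k$. They leave open the cost of the global phase of the line search method, and the classification of families with unbounded row lengths that are not closed under deletion.
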